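# How Much Brain Data Does It Take to Learn What a Brain Computes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a recording with far fewer channels than neurons teach a machine everything those neurons compute? Lewis, Wang, Schwab and Pitkow priced brain data in a linear Gaussian model and left the nonlinear case open. We study a brain that is an arbitrary feedforward network of $N$ threshold neurons, whose Poisson spike counts are mixed into $k\le N$ noisy channels. We prove a scaling law with matching upper and lower bounds. For $k=N^\alpha$, the number of trials needed to distill every such brain is $N^{1/\alpha+O(1)}$, where the $O(1)$ does not depend on $\alpha$. Polynomially many trials therefore suffice exactly when $k\ge N^{\Omega(1)}$.

The upper bound also bounds running time. It holds for almost every sign mixing matrix, at every depth and under every stimulus distribution, and the learner knows neither the mixing nor the wiring. The lower bound is unconditional and holds for every bounded mixing matrix, even with almost no measurement noise. Under a standard cryptographic assumption, recordings above the threshold outperform subexponentially many task labels. When $k$ is a small power of $N$, this gain disappears if spike counts are replaced by their means: the value of the data lies in trial-to-trial variability.

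## 1 Introduction

Some functions are easy to compute and yet, under standard assumptions, infeasible to learn from input-output examples [12]. A brain that computes such a function also holds all of the intermediate results. Learning from neural recordings would be most valuable if it could make those results available to a machine.

Lewis et al. [1] gave this prospect a quantitative form by defining an exchange rate between brain samples and task samples. In their model the latents and the task are linear, and the recording matrix has full rank on the measured latents. They find that, for their estimator, an imperfectly aligned brain is asymptotically worth a bounded number of labels. They name nonlinear settings as the next step.

Two difficulties arise in that step. A nonlinear encoding model can be as hard to fit as the task itself. In addition, a device has many fewer channels than the circuit has neurons, so individual neurons generally cannot be read out linearly from the mean response. Can such a recording reveal the computation at all? If so, how many trials make up for the missing channels?

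We answer both questions for threshold networks with Poisson spiking. The required number of trials is essentially $N^{\log N/\log k}$. Above this level, a sequence of convex fits learns features that span every neuron of any network. Below it, every linear device has blind spots large enough to hide an entire circuit.

The model is stylized, and the law concerns the worst case over brains. It determines when a recording method can be guaranteed to transfer a computation, whatever the computation is.

## 2 Related Work

**Brain Distillation.** Training with neural data has produced modest empirical gains [2, 3], and [1] supplies a linear theory. Learning becomes easier when intermediate concepts are labeled individually [4]. Boix-Adserà [5] distills decision trees whose intermediate computations are linearly represented in a given network. The closest learning result is the "brain dump" theorem of Daniely [6]. It learns bounded fan-in circuits of any depth from noiseless random majorities of the units in each layer, using more such labels than there are units. Our student shares its strategy of fitting successive layers on one fixed sample. Our recordings are noisy, mix all layers together, and have far fewer channels than units.

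**Inference from Fluctuations.** The idea that higher moments separate Poisson sources is well established. Vardi [7] used second moments in network tomography, and Lev-Ari et al. [8] used higher cumulants to reach full rank. Cumulants of blinking sources underlie a form of super-resolution microscopy [9]. Kota et al. [10] show that one known generic channel identifies Poisson rates given unlimited data, but give no finite-sample recovery guarantee. Anderson et al. [11] learn overcomplete mixtures of Poisson sources by tensor methods. They also prove a lower bound for random mixing, which is informative when the number of channels is below about $\log N$. We know of no earlier bounds that match in the leading exponent, or of a comparable lower bound for every mixing matrix.

**Side Channels.** Cryptographers design circuits whose physical emissions are uninformative. We borrow two of their ideas: encoding a bit on balanced complementary wires [13], and limiting leakage with a tree of keys [12, 14, 15]. Our compression theorem is what makes these ideas applicable to spiking recordings.

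## 3 Problem Setup

**Generative Model.** Stimuli $x\in\{0,1\}^d$, with $d\le N$, follow an arbitrary distribution $\mathcal D$. A *brain* is an acyclic network of $N$ neurons with states

$$g_i(x)=\mathbf 1[a_i(x)>0].$$

Here $a_i$ is an affine function of $x$ and of the states of the parents of $i$. Its coefficients are integers of magnitude at most $N$. Depth and fan-in are unrestricted, so every Boolean circuit with at most $N$ gates is a brain. Throughout, circuits use NOT gates and two-input AND and OR gates.

A *device* is a matrix $H\in[-1,1]^{k\times N}$. One *trial* with stimulus $x$ returns

$$r=Hs+\eta,\qquad s_i\sim\mathrm{Poisson}(1+g_i(x)),\qquad \eta\sim\mathcal N(0,\sigma^2I_k). \tag{1}$$

The spike counts and the noise are independent, within and across trials. As in [1], latent variability enters the recording but does not affect the computation. Stimuli may be repeated, and $n_B$ counts all trials, including repeats.

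Write $L=\log_2N$. We take $N$ larger than a constant and assume

$$L^6\le k\le N,\qquad N^{-L}\le\sigma\le\sqrt N.$$

The measurement noise may thus be superpolynomially small, or comparable to the spiking noise of the whole population.

**Evaluation Setup.** Recordings are unavailable at test time. A feature map $F:\{0,1\}^d\to\mathbb R^{d_F}$, with $d_F\le N^4$, is *$\varepsilon$-faithful* if each $g_i$ is within mean squared error $\varepsilon$ of a linear function of $F$ under $\mathcal D$.

Let $n_B^*$ be the least number of trials with which some device and some learner produce a $1/8$-faithful map, with probability at least $1/2$, for every brain and every $\mathcal D$. In this definition the learner may know $H$ and $\mathcal D$, choose stimuli adaptively, and use unlimited computation.

**Value of Brain Data.** Following [1], we compare a learner that has $n_B$ trials and $n_T$ task labels with a learner that has only labels. The value of the trials is the number of extra labels the second learner needs in order to catch up. We allow the best learner on each side, subject to a common limit on computation.

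## 4 Results

**Overview.** The results are governed by two nearly equal exponents,

$$\theta_-=\frac{\log N}{\log(kL^3)},\qquad \theta_+=\frac{\log N}{\log(k/L^3)}.$$

Both equal $(1+o(1))\log N/\log k$ when $k$ grows faster than every power of $\log N$. Both equal $1/\alpha+o(1)$ when $k=N^\alpha$.

**Scaling law.** For an absolute constant $C$ (Appendix, Theorem 4),

$$N^{\theta_--11}\;\le\; n_B^*\;\le\; N^{\theta_++C}. \tag{2}$$

Any fixed power $k=N^\alpha$ therefore makes every brain learnable from polynomially many trials. No device with $k=N^{o(1)}$ channels does so.

**Above the threshold, every brain can be distilled efficiently.** The upper bound uses none of the privileges in the definition of $n_B^*$. It holds for all but an $N^{-2}$ fraction of the matrices $H\in\{\pm1\}^{k\times N}$. The learner does not know $H$, draws its stimuli from $\mathcal D$, and finds an $\varepsilon$-faithful map with

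$$N^{\theta_+}(N/\varepsilon)^{C}\quad\text{trials and time.} \tag{3}$$

Afterwards, $(N/\varepsilon)^C$ labels for any task $y\in[0,1]$ yield squared error at most

$$\min_{\|\beta\|_1\le N}\mathbb E\big(y-\langle\beta,g(x)\rangle\big)^2+\varepsilon \tag{4}$$

(Appendix, Theorem 1). The first term plays the role of label noise plus misalignment in [1]. It is zero when some neuron computes the task.

**Below the threshold, brain data can be worth nothing.** Fix any device and any circuit with at most $k$ gates. Some brain computes every gate of that circuit, yet $N^{\theta_--11}$ trials are within total variation $1/N$ of noise that depends on neither the stimuli nor the circuit (Appendix, Theorem 3). A learner with only labels could generate that noise itself.

This follows from a compression theorem for arbitrary devices (Appendix, Theorem 2). Informally, about $N^D$ trials see the activity of half the neurons only through about $k^D$ fixed counts.

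**The value is carried by trial-to-trial variability.** The preceding brain is chosen with knowledge of the device. If subexponentially secure one-way functions exist, one random brain is hard for all devices (Appendix, Theorem 5). There are constants $\beta,\gamma>0$ such that, for learners limited to $2^{N^\gamma}$ operations, the task computed by this brain behaves as follows.

| Training data | Classification error |
|---|---|
| Any number of labels | at least $1/2-4/N$ |
| Labels and at most $N^{\beta^2\theta_--9}$ trials, any device | at least $1/2-4/N$ |
| Labels and any number of trials with spike counts replaced by their means, any device with $k\le N^\beta$ | at least $1/2-4/N$ |
| $N^{O(1)}$ labels and $N^{\theta_++O(1)}$ trials, almost any sign device | at most $0.01$ |

Take $k=N^\alpha$ with $\alpha\le\beta$. Polynomially many trials are then worth more than all the labels such a learner can process. Yet nearly noiseless mean responses from the same device are useless. They remain useless if one adds stimulus-independent latent noise of the kind used in [1]. Spiking variability helps because its distribution depends on the state of each neuron.

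**What should a recording budget buy?** Up to the fixed polynomial factor in (2), and in the regime where $\theta_-\approx\theta_+$:

- Squaring the number of channels takes the square root of the number of trials.
- Lowering the measurement noise across the whole range above leaves the leading exponent unchanged.
- Knowing or optimizing the mixing matrix also leaves it unchanged.

Channels are therefore the resource that sets the exponent. Individual trials should also be kept, since their means can lose all of the value.

## 5 Methods

**Cumulant Encoding Student (CES).** Like the student in [1], ours first learns features from recordings and then fits the task.

*Brain stage.* Let $D=\lceil\theta_+\rceil$, and form $D$ disjoint groups of $\lfloor k/D\rfloor$ channels. There are $m=\lfloor k/D\rfloor^D$ tuples $c=(c_1,\dots,c_D)$ with one channel from each group. Every cumulant of a Poisson variable equals its rate, so

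$$\frac{\mathrm{cum}(r_{c_1},\dots,r_{c_D}\mid x)}{\sqrt m}=\sum_i(1+g_i(x))\,w_i(c),\qquad w_i(c)=\frac1{\sqrt m}\prod_{a=1}^D H_{c_ai}. \tag{5}$$

Measurement noise drops out because $D\ge2$ and the channels are distinct. Let $z(x)\in\mathbb R^{m+1}$ consist of a leading $1$ followed by the numbers in (5). We draw $n$ stimuli $x_t$ and repeat each one to obtain an estimate $\hat z_t$ of $z(x_t)$.

From these estimates we construct a convex set $\mathcal K$ (Lemma 6), with Euclidean projection $\Pi$. Starting from $F_0=0$, we fit $N$ layers

$$F_{l+1}(x)=\Pi\big(\Theta_lf_l(x)\big),\qquad f_l(x)=(1,x,F_l(x)). \tag{6}$$

A convex fit chooses $\Theta_l$ so that the residuals $F_{l+1}(x_t)-\hat z_t$ are nearly uncorrelated with $f_l(x_t)$. The output is $F=(1,F_N)$.

*Task stage.* We run least squares on $F$, with the coefficient norm bounded by $3N$.

**Interpretation.** The $N$ columns of $H$ lie in only $k$ dimensions, but the lifted columns $w_i$ are linearly independent. Each neuron is therefore an unknown linear function of $z$. The student never finds these functions. Instead, $\mathcal K$ uses the fact that each takes only two values to keep all of them in range at once. It is a version of a theta body [16].

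A bounded predictor with the same linear correlations as a threshold unit must equal that unit. This is Chow's argument [17]. Each layer of the student thus acquires one more layer of the brain.

**Lower bound derivation sketch.** After rounding, a trial carries about $b=4kL^2$ bits. One extra spike from a typical neuron therefore changes its law by only about $b/\sqrt N$. By the pigeonhole principle, all typical columns of $H$ are signed sums of at most $b$ of them.

We expand the effect of each neuron as a polynomial in the finite differences along these few columns. The terms of degree below $D$ involve at most $(2b)^{D-1}$ counts. For the remaining terms, we split the baseline spiking into independent parts and let each part absorb one difference. This gives squared Hellinger distance about $b^{O(D)}N^{-D}$. When the counts are far fewer than the neurons, a circuit can run without changing any count.

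## 6 Discussion

In this model, a device with $N^\alpha$ channels can transfer any computation in polynomial time, for every fixed $\alpha>0$. The degree of the polynomial is $1/\alpha$ up to an additive constant. The dependence on data differs from the diminishing returns of the linear theory: a large dataset can have no value, while a larger one solves an otherwise infeasible task.

The results have several limits. The constant $C$ is large and unoptimized, so (2) is an asymptotic law and gives no estimate of scanner hours. The upper bound uses repeated stimuli, binary rates, and conditionally independent spikes that do not propagate. It also needs neurons to have distinguishable signatures across channels, which may fail for neurons in the same voxel. The lower bounds use specially constructed brains, and biological circuits may be much easier.

For brains chosen independently of the device, our lower bound matches the exponent only up to a constant factor. That factor approaches one if nearly optimal pseudorandom generators exist. The case in which spiking noise propagates through the network remains open.

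## References

1. L. Lewis, Z. Wang, D. Schwab, X. Pitkow. How much is brain data worth for machine learning? arXiv:2605.09243, 2026.
2. R. Fong, W. Scheirer, D. Cox. Using human brain activity to guide machine learning. *Scientific Reports*, 2018.
3. Z. Li et al. Learning from brains how to regularize machines. NeurIPS, 2019.
4. R. Rivest, R. Sloan. A formal model of hierarchical concept learning. *Information and Computation*, 1994.
5. E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.
6. A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
7. Y. Vardi. Network tomography: estimating source-destination traffic intensities from link data. *JASA*, 1996.
8. H. Lev-Ari, Y. Ephraim, B. Mark. Traffic rate network tomography with higher-order cumulants. arXiv:2012.07224, 2020.
9. T. Dertinger et al. Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). *PNAS*, 2009.
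10. P. Kota, D. LeJeune, R. Drezek, R. Baraniuk. Extreme compressed sensing of Poisson rates from multiple measurements. arXiv:2103.08711, 2021.
11. J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. COLT, 2014.
12. O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.
13. K. Tiri, I. Verbauwhede. A logic level design methodology for a secure DPA resistant ASIC or FPGA implementation. DATE, 2004.
14. Y. Dodis, K. Pietrzak. Leakage-resilient pseudorandom functions and side-channel attacks on Feistel networks. CRYPTO, 2010.
15. S. Faust, K. Pietrzak, J. Schipper. Practical leakage-resilient symmetric cryptography. CHES, 2012.
16. J. Gouveia, P. Parrilo, R. Thomas. Theta bodies for polynomial ideals. *SIAM J. Optimization*, 2010.
17. C. K. Chow. On the characterization of threshold functions. SWCT, 1961.
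18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
19. I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.
20. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
21. P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.
22. T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
23. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 1999.
24. O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

# Appendix

## A Proofs

### A.1 Notation

- $\chi_i=2g_i-1$ is the signed state of neuron $i$.
- $Q_g$ is the law of (1) when the state vector is $g\in\{0,1\}^N$.
- $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.
- $B=kL^3$, so that $B^{\theta_-}=N$.
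- A product of measures on $\mathbb Z^k$ denotes convolution. The measure with density $f$ relative to $\pi$ is written $f\cdot\pi$.
- Implied constants are absolute, except in A.7. Symbols introduced inside a proof are local to it.

### A.2 General

We use the following standard facts. The Hellinger distance is a metric, bounds total variation, and does not increase under a common random map. Its square is jointly convex. For Gaussians,

$$\mathrm{Hel}^2\big(\mathcal N(\mu,\sigma^2I),\mathcal N(\mu',\sigma^2I)\big)\le\|\mu-\mu'\|^2/(4\sigma^2). \tag{7}$$

**Lemma 1 (Adaptive trials).** Suppose two oracles answer each query with laws at squared Hellinger distance at most $\eta$. Then the transcripts of $n$ adaptive queries are within total variation $\sqrt{n\eta}$.

*Proof.* We may assume $\eta\le2$. Integrate $\sqrt{dP\,dQ}$ over the answers, from last to first. Each answer contributes a factor of at least $1-\eta/2$. The transcripts thus have $\mathrm{Hel}^2\le2-2(1-\eta/2)^n\le n\eta$. ∎

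**Lemma 2 (Convolution).** For probability measures $\pi,\pi'$ on $\mathbb Z^k$, we have $(f\cdot\pi)(f'\cdot\pi')=f''\cdot(\pi\pi')$, where

$$\|f''\|_{L^2(\pi\pi')}\le\|f\|_{L^2(\pi)}\|f'\|_{L^2(\pi')}.$$

*Proof.* Take independent $X\sim\pi$ and $X'\sim\pi'$. Then $f''(z)=\mathbb E[f(X)f'(X')\mid X+X'=z]$. Apply Jensen's inequality. ∎

**Lemma 3 (Paths of measures).** Let $P_t$, $t\in[0,1]$, be a continuously differentiable path of probability measures in $\ell^1(\mathbb Z^k)$. Suppose $\dot P_t=f_t\cdot P_t+e_t$, with $\|f_t\|_{L^2(P_t)}\le\eta_1$ and $\|e_t\|_1\le\eta_2$. Then

$$\mathrm{Hel}^2(P_0,P_1)\le\tfrac12\eta_1^2+\tfrac92\eta_2.$$

*Proof.* Fix a point of $\mathbb Z^k$ and omit it from the notation. For any $\mathcal E>\int_0^1|e_t|\,dt$,

$$\Big|\frac d{dt}\sqrt{P_t+\mathcal E}\Big|\le\frac12|f_t|\sqrt{P_t}+\frac{|e_t|}{2\sqrt{\mathcal E}}.$$

Also $0\le\sqrt{P_t+\mathcal E}-\sqrt{P_t}\le\sqrt{\mathcal E}$. Integrating gives

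$$|\sqrt{P_1}-\sqrt{P_0}|\le\frac12\int_0^1|f_t|\sqrt{P_t}\,dt+\frac32\sqrt{\mathcal E}.$$

Let $\mathcal E$ decrease to $\int|e_t|\,dt$. The square of the left side is then at most $\frac12\int f_t^2P_t\,dt+\frac92\int|e_t|\,dt$. Sum over the points. ∎

### A.3 CES: Cumulants

In A.3 and A.4, $D=\lceil\theta_+\rceil$ and $p=m+1$. Since $L^6\le k\le N$, we have $2\le D\le L/2$ and $k\le(k/L^3)^2$. Hence

$$NL^{2D}\le(k/L)^D\le m\le k^D\le N^3. \tag{8}$$

**Lemma 4 (Decoders exist).** For all but an $N^{-2}$ fraction of the matrices $H\in\{\pm1\}^{k\times N}$, there are vectors $u_i\in\mathbb R^p$ with $\|u_i\|\le5$ such that $\langle u_i,z(x)\rangle=\chi_i(x)$ for every brain and every $x$.

*Proof.* Draw $H$ uniformly. The $w_i$ are independent unit vectors. Let $P_i$ project onto the span of $\{w_j:j\ne i\}$, and condition on this span.

For a unit vector $e$, the variable $\langle e,w_i\rangle$ is a multilinear polynomial of degree $D$ in independent signs. Its second moment is $1/m$. Such polynomials satisfy $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$ [18, Chapter 9].

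Put $X=\|P_iw_i\|^2$. Taking $q=2L$ and summing over an orthonormal basis of the span gives

$$(\mathbb EX^L)^{1/L}\le(2L)^DN/m\le(2/L)^D\le1/16.$$

Thus $\Pr[X\ge1/2]\le8^{-L}=N^{-3}$. With probability at least $1-N^{-2}$, all the vectors

$$v_i=\frac{w_i-P_iw_i}{\|w_i-P_iw_i\|^2}$$

have norm at most $\sqrt2$. They satisfy $\langle v_i,w_j\rangle=\mathbf 1[i=j]$. By (5), $u_i=(-3,2v_i)$ has the required properties. ∎

Fix such an $H$ through the end of A.4. Note that $\|z(x)\|\le2N+1$.

**Lemma 5 (Estimation).** Let $\nu<1$. With $D\lceil164\,nN^{D+4}/\nu^2\rceil$ trials for each of $n$ stimuli, one obtains estimates satisfying $\max_t\|\hat z_t-z(x_t)\|\le\nu$ with probability at least $1-1/N$. On this event each $\hat z_t$ has first coordinate $1$ and entries of $O(\log(N/\nu))$ bits.

*Proof.* We use Good's formula [19]. Given $D$ trials with the same stimulus, set $Y=\sum_{l=1}^D\omega^lr^{(l)}$, where $\omega$ is a primitive $D$th root of unity. A joint cumulant of order $j$ of $Y$ equals $\sum_l\omega^{lj}$ times that of $r$. It vanishes for $0<j<D$. The moment-cumulant formula therefore gives

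$$\mathbb E\prod_aY_{c_a}=D\,\mathrm{cum}(r_{c_1},\dots,r_{c_D}).$$

Let $\bar r$ be any centered coordinate of $r$. For $|v|\le1$, the inequality $e^v-1-v\le v^2$ implies

$$\ln\mathbb Ee^{v\bar r}\le2Nv^2+\sigma^2v^2/2\le3Nv^2.$$

Taking $v=\pm N^{-1/2}$ gives $\mathbb E\bar r^{2D}\le2e^3(2D)!\,N^D$. By the inequalities of Hölder and Minkowski,

$$\mathbb E\prod_a|Y_{c_a}|^2\le41(2D^2)^{2D}N^D\le41N^{D+3}.$$

The last step uses $(2D^2)^{2D}\le L^{4D}\le k^D$ and (8).

Average $\mathrm{Re}\prod_aY_{c_a}/(D\sqrt m)$ over $R$ independent batches. The expected squared error, summed over all $m$ tuples, is at most $41N^{D+3}/R$. For $R=\lceil164\,nN^{D+4}/\nu^2\rceil$, Markov's inequality and a union bound give error at most $\nu/2$ for all stimuli, with the stated probability. Rounding adds at most $\nu/2$. ∎

### A.4 CES: Layers

Assume the event of Lemma 5. For $0<\varepsilon<1$, set

$$\xi=\frac{\varepsilon}{4N^2},\qquad\nu=\frac{\xi}{850\,nN^2p^2},\qquad\zeta=50p^2\nu.$$

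In this subsection, "polynomial" means polynomial in $N$, $n$ and $1/\varepsilon$.

**Lemma 6 (A convex set that bounds all neurons).** From the $\hat z_t$ alone, one can construct in polynomial time a compact convex set $\mathcal K$ with these properties.

1. It contains $0$ and every $\hat z_t$, and lies in the ball of radius $10N^4$.
2. Every $z\in\mathcal K$ satisfies $|\langle u_i,z\rangle|\le1+\zeta$ for all $i$.
3. It is specified by at most $p^2$ of the $\hat z_t$. Its projection $\Pi$ can be computed to any inverse polynomial accuracy in polynomial time.

*Proof.* From a finite set of rational vectors, one can select in polynomial time a basis of their span in which every vector of the set has coefficients in $[-2,2]$. This is an approximate barycentric spanner [20]. Apply it to the matrices $\hat z_t\hat z_t^\top$, and let $I$ index the selected ones. Define

$$\mathcal K=\Big\{z:\ zz^\top\preceq\nu I_p+\sum_{t\in I}c_t\hat z_t\hat z_t^\top\ \text{ for some }c\in[-2,2]^I\text{ with }\sum_tc_t=1\Big\}.$$

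By the Schur complement, the constraint is a linear matrix inequality in $(z,c)$. Each $\hat z_t\hat z_t^\top$ has top left entry $1$, so its spanner coefficients sum to $1$. Thus $\hat z_t\in\mathcal K$. Taking $c$ uniform shows that $0\in\mathcal K$. Since $\|\hat z_t\|\le3N$, every $z\in\mathcal K$ has $\|z\|^2\le1+18p^2N^2$. This proves property 1.

Because $\langle u_i,z(x_t)\rangle=\pm1$, we have $|\langle u_i,\hat z_t\rangle^2-1|\le11\nu$. Evaluating the matrix inequality at $u_i$ gives

$$\langle u_i,z\rangle^2\le25\nu+1+22p^2\nu\le1+\zeta.$$

This proves property 2.

The feasible set of pairs $(z,c)$ is bounded. Within the hyperplane $\sum c_t=1$, it contains a ball of inverse polynomial radius around $z=0$ and uniform $c$. The ellipsoid method can therefore minimize $\|z-y\|^2$ over it in polynomial time. A feasible point within $\eta^2$ of the optimal value is within $\eta$ of $\Pi(y)$. ∎

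We evaluate (6) with a fixed deterministic routine that is accurate to within $\nu$.

**Lemma 7 (Fitting a layer).** Given polynomially bounded vectors $f_1,\dots,f_n$, one can find in polynomial time a matrix $\Theta$, with entries of $O(\log(nN/\varepsilon))$ bits, such that

$$\Big\|\sum_t\big(\Pi(\Theta f_t)-\hat z_t\big)f_t^\top\Big\|_F\le\nu. \tag{9}$$

*Proof.* Let $\psi(y)=\max_{z\in\mathcal K}(\langle y,z\rangle-\|z\|^2/2)$. This function is convex, and its gradient is the 1-Lipschitz map $\Pi$. The matrix in (9) is the gradient of the matching loss [21]

$$J(\Theta)=\sum_t\big[\psi(\Theta f_t)-\langle\hat z_t,\Theta f_t\rangle\big].$$

We have $J(0)=0$. Since $\hat z_t\in\mathcal K$, we also have $J\ge-\sum_t\|\hat z_t\|^2/2\ge-5nN^2$.

The gradient is Lipschitz with constant $A=1+\sum_t\|f_t\|^2$. Run gradient descent from $0$ with step $1/A$, computing gradients and rounding iterates to a sufficiently fine inverse polynomial accuracy. While the gradient norm exceeds $\nu/2$, each step lowers $J$ by $\Omega(\nu^2/A)$. So (9) is reached and certified after polynomially many steps, each of polynomially bounded length. ∎

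Say that a map $F'$ *captures* neuron $i$ if $|\langle u_i,F'(x_t)\rangle-\chi_i(x_t)|\le\xi$ for all $t\le n$.

**Lemma 8 (Errors do not accumulate).** Suppose $F_l$ captures every parent of neuron $i$, and $\Theta_l$ satisfies (9) for the vectors $f_l(x_t)$. Then $F_{l+1}$ captures $i$.

*Proof.* Since $a_i$ is an integer, $\chi_i(a_i-\frac12)\ge\frac12$. Also $|a_i|\le2N^2$. In $a_i-\frac12$, replace each parent state $g_j$ by $(1+\langle u_j,F_l\rangle)/2$. The result is a linear function $\langle c,f_l\rangle$ with $\|c\|\le4N^2$.

On the sample, the replacement changes the value by at most $N^2\xi/2\le1/8$. Hence $b_t=\langle c,f_l(x_t)\rangle$ satisfies

$$\tfrac14\le\chi_i(x_t)\,b_t\le3N^2.$$

Put $\Pi_t=\Pi(\Theta_lf_l(x_t))$ and $e_t=1-\chi_i(x_t)\langle u_i,\Pi_t\rangle$. Lemma 6 gives $e_t\ge-\zeta$. By Lemma 5 and (9),

$$\sum_te_t|b_t|=\sum_t\langle u_i,z(x_t)-\hat z_t\rangle b_t+\sum_t\langle u_i,\hat z_t-\Pi_t\rangle b_t\le15nN^2\nu+20N^2\nu\le nN^2\zeta.$$

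Each term on the left is at least $-3N^2\zeta$. Each is therefore at most $4nN^2\zeta$, and so $|e_t|\le16nN^2\zeta$. The approximate projection adds at most $5\nu$. The total error is at most $17nN^2\zeta=\xi$. ∎

**Theorem 1 (Distilling every brain).** There is an absolute constant $C$ such that the following holds for all but an $N^{-2}$ fraction of sign devices, for every brain and every $\mathcal D$. With the trials and time in (3), CES returns an $\varepsilon$-faithful map with probability at least $1-2/N$. The map can be evaluated in time $(N/\varepsilon)^C$. Given also $(N/\varepsilon)^C$ independent labeled examples of any task $y\in[0,1]$, CES achieves (4) with probability at least $1-3/N$.

*Proof.* By Lemma 8 and induction, $F_l$ captures all neurons of depth at most $l$. Thus $F_N$ captures all neurons.

Call a stimulus *bad* for a map $F'$ if $|\langle u_i,F'(x)\rangle-\chi_i(x)|>\xi$ for some $i$. This definition does not depend on the sample. Lemmas 5–7 show that $F_N$ has a description of $N^{O(1)}\log(n/\varepsilon)$ bits.

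A fixed map whose bad set has mass above $\varepsilon N^{-12}$ has no bad sample point with probability at most $\exp(-n\varepsilon N^{-12})$. Take $n=(N/\varepsilon)^{O(1)}$ large enough and apply a union bound over descriptions. Except with probability $1/N$, the bad set of $F_N$ has mass at most $\varepsilon N^{-12}$.

Let $u_i'=(1,u_i)/2$, so that $\|u_i'\|\le3$. Since $\|F_N\|\le N^5$ everywhere,

$$\mathbb E\big(\langle u_i',F\rangle-g_i\big)^2\le\xi^2+9N^{10}\cdot\varepsilon N^{-12}\le\varepsilon.$$

The dimension of $F$ is $m+2\le N^4$. The bounds on trials and time follow from Lemmas 5–7, from (8), and from $D\le\theta_++1$.

For the task, run the brain stage at accuracy $(\varepsilon/6N)^2$. Let $\beta$ attain the minimum in (4), which is at most $1$. The vector $\sum_i\beta_iu_i'$ has norm at most $3N$, and its predictions are within $\varepsilon/6$ of $\langle\beta,g\rangle$ in $L^2(\mathcal D)$. Its risk exceeds the minimum by at most $\varepsilon/2$.

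Finally, apply Hoeffding's inequality to the second moments of $(F,y)$. With $(N/\varepsilon)^{O(1)}$ labels, empirical and true risks differ by at most $\varepsilon/8$ throughout the ball of radius $3N$, except with probability $1/N$. Solving the constrained least squares problem to accuracy $\varepsilon/4$ gives (4). ∎

### A.5 Compression of Recordings

**Theorem 2 (Compression).** Let $H$ be any device, and let $1\le D\le L$ and $1\le M\le N$ be integers. There are a set $E$ of $M$ neurons and a $0/1$ matrix $\Phi$ with at most $B^{D-1}$ rows with the following property. If $g,g'\in\{0,1\}^N$ agree on $E$ and $\Phi g=\Phi g'$, then

$$\mathrm{Hel}^2(Q_g,Q_{g'})\le N^2\,(B^4/M)^D.$$

*Proof.*

**Step 1: rounding.** Round $H$ to multiples of $\varrho=2^{-\lceil3L^2\rceil}\le N^{-3L}$. By (7) and convexity, each $Q_g$ moves in squared Hellinger distance by at most

$$\frac{k\varrho^2\,\mathbb E\|s\|_1^2}{4\sigma^2}\le N^{-2L}. \tag{10}$$

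Let $h_i\in\mathbb Z^k$ be the rounded columns divided by $\varrho$. Scaling and adding measurement noise cannot increase distances. It therefore suffices to compare the laws $\widetilde Q_g$ of $\sum_is_ih_i$.

Let $\tau_i$ be the unit mass at $h_i$, and write $1$ for the unit mass at $0$. In the convolution algebra $\ell^1(\mathbb Z^k)$,

$$\widetilde Q_g=\exp\Big(\sum_i(1+g_i)(\tau_i-1)\Big).$$

Every sum of at most $N$ columns, with repetition allowed, lies in the box $\mathcal B=\{z\in\mathbb Z^k:\|z\|_\infty\le N/\varrho\}$. This box has at most $2^b$ points, where $b=4kL^2$.

**Step 2: a typical spike is nearly invisible.** Let $Z=\sum_iS_ih_i$, where the $S_i$ are independent Poisson variables of mean $1/(2D)$. Let $\pi$ be the law of $Z$, so that $\widetilde Q_0=\pi^{2D}$. The Poisson identity $\pi(z-h_i)=2D\,\mathbb E[S_i\mathbf 1_{Z=z}]$ gives

$$(\tau_i-1)\pi=\phi_i\cdot\pi,\qquad\phi_i=2D\,\mu_i,\qquad\mu(z)=\mathbb E[S-\mathbb ES\mid Z=z].$$

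For a unit vector $v$, we have $\mathbb Ee^{\langle v,S-\mathbb ES\rangle}\le e$. Jensen's inequality then yields $e^{\langle v,\mu(z)\rangle}\le e/\pi(z)$. Therefore $\|\mu(z)\|\le\ln(e/\pi(z))$.

Let $X=1/\pi(Z)$ if $Z\in\mathcal B$, and $X=1$ otherwise. Then $\mathbb EX\le2^b+1$. The function $\ln^2(eX)$ is increasing and concave for $X\ge1$, so

$$\mathbb E\big[\|\mu(Z)\|^2\mathbf 1_{Z\in\mathcal B}\big]\le\ln^2\big(e(2^b+1)\big)\le b^2.$$

The event $Z\notin\mathcal B$ requires $\|S\|_1>N$, and $\|S\|_1$ is Poisson with mean at most $N/2$. By Jensen's inequality and the exponential Poisson tail,

$$\mathbb E\big[\|\mu(Z)\|^2\mathbf 1_{Z\notin\mathcal B}\big]\le\mathbb E\big[(\|S\|_1+N)^2\mathbf 1_{\|S\|_1>N}\big]\le1.$$

Hence $\sum_i\|\phi_i\|_{L^2(\pi)}^2\le5D^2b^2$. Let $E$ contain the $M$ neurons with the largest norms. For $i\notin E$,

$$\|\phi_i\|_{L^2(\pi)}\le\delta:=3Db/\sqrt M. \tag{11}$$

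**Step 3: a few columns generate the rest.** Choose a maximal set $\Lambda$ of neurons outside $E$ whose columns have distinct subset sums. Such sets are called dissociated [22]. All these sums lie in $\mathcal B$, so $|\Lambda|\le b$.

For $i\notin E\cup\Lambda$, two different subsets of $\Lambda\cup\{i\}$ have the same sum, and exactly one of them contains $i$. Thus every $h_i$ with $i\notin E$ is a combination of the columns in $\Lambda$ with coefficients in $\{0,\pm1\}$.

Order the set $\Omega=\Lambda\times\{\pm1\}$. Put $y_{(j,\pm1)}=\tau_j^{\pm1}-1$ and $y^U=\prod_{v\in U}y_v$. Then $\tau_i=\prod_{v\in T_i}(1+y_v)$ for a set $T_i\subseteq\Omega$ that uses each $j\in\Lambda$ at most once. Expand this product, and group the subsets of size at least $D$ by their first $D$ elements:

$$\tau_i-1=\sum_{\substack{U\subseteq T_i\\1\le|U|<D}}y^U+\sum_{\substack{U\subseteq T_i\\|U|=D}}y^U\prod_{\substack{v\in T_i\\v>\max U}}(1+y_v). \tag{12}$$

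Define $\Phi_{U,i}=\mathbf 1[i\notin E,\ U\subseteq T_i]$ for $1\le|U|<D$. This matrix has at most $(2b)^{D-1}\le B^{D-1}$ rows.

Let $g,g'$ be as in the theorem, and set $\Delta=\sum_i(g_i'-g_i)(\tau_i-1)$. Since $\Phi g=\Phi g'$, the first sum in (12) cancels in $\Delta$. Using $\tau_j^{-1}-1=-\tau_j^{-1}(\tau_j-1)$, we can write $\Delta$ as a sum of at most $Nb^D$ terms

$$\pm\,\tau\prod_{a=1}^D(\tau_{j_a}-1),\qquad j_a\in\Lambda. \tag{13}$$

In each term, $\tau$ is the unit mass at a signed sum $u$ of at most $b$ columns from $\Lambda$.

**Step 4: the baseline absorbs each term.** Fix a term (13). By (11) and the triangle inequality, $\|\tau\pi-\pi\|_1\le b\delta$. Write $\pi=\pi_1+\pi_2$, where $\pi_1$ is the restriction of $\pi$ to $\{z:\pi(z+u)\ge\pi(z)/2\}$. Then $\tau\pi_1\le2\pi$ and $\|\pi_2\|_1\le2b\delta$. The identity

$$\pi^D=\pi_2^D+\pi_1\sum_{a=0}^{D-1}\pi_2^a\,\pi^{D-1-a}$$

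gives

$$\tau\pi^D=f_0\cdot\pi^D+\tau\pi_2^D,\qquad0\le f_0\le2D.$$

Up to sign, the product of (13) with $\widetilde Q_0=\pi^{2D}$ is therefore

$$\Big(\prod_{a=1}^D(\phi_{j_a}\cdot\pi)\Big)\big(f_0\cdot\pi^D+\tau\pi_2^D\big).$$

By Lemma 2, the first part has a density of $L^2(\widetilde Q_0)$ norm at most $2D\delta^D$. The second part has $\ell^1$ norm at most $\delta^D(2b\delta)^D$. Summing over the terms, we obtain $\Delta\widetilde Q_0=f\cdot\widetilde Q_0+e$, where

$$\|f\|_{L^2(\widetilde Q_0)}\le\eta_1:=2DN(b\delta)^D,\qquad\|e\|_1\le\eta_2:=N2^D(b\delta)^{2D}.$$

**Step 5: interpolation.** For $t\in[0,1]$, let

$$R_t=\exp\Big(\sum_i\big((1-t)g_i+tg_i'\big)(\tau_i-1)\Big).$$

This is a probability measure. The path $P_t=R_t\widetilde Q_0$ joins $\widetilde Q_g$ to $\widetilde Q_{g'}$, and

$$\dot P_t=R_t\Delta\widetilde Q_0=R_t(f\cdot\widetilde Q_0)+R_te.$$

By Lemma 2, the path satisfies the hypotheses of Lemma 3 with $\eta_1$ and $\eta_2$. Hence

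$$\mathrm{Hel}^2(\widetilde Q_g,\widetilde Q_{g'})\le\big(2D^2N^2+\tfrac92N2^D\big)(b\delta)^{2D}\le N^2(4b^2\delta^2)^D.$$

For large $N$, we have $4b^2\delta^2=36D^2b^4/M\le B^4/(6M)$. Combining this with (10) through the triangle inequality gives

$$\mathrm{Hel}^2(Q_g,Q_{g'})\le6N^{-2L}+\tfrac12N^2(B^4/M)^D.$$

Since $(B^4/M)^D\ge N^{-L}$, the theorem follows. ∎

### A.6 Scaling Law

**Theorem 3 (Every circuit can be hidden from every device).** Fix a device $H$ and an integer $1\le S\le N$, and put $\theta_S=\log(N/S)/\log B$. There is a state $g^*$, depending only on $H$ and $S$, with the following property.

For every circuit with at most $S$ gates, some brain has a neuron computing each gate, and any $n_B\le N^{\theta_S-10}$ adaptive trials on this brain are within total variation $1/N$ of independent draws from $Q_{g^*}$. For $S\le k$, this covers all $n_B\le N^{\theta_--11}$.

*Proof.* If $\theta_S<1$, then $n_B=0$ and there is nothing to hide. Otherwise apply Theorem 2 with $D=\lfloor\theta_S\rfloor$ and $M=\lfloor N/2\rfloor$. Note that $B^D\le N/S$.

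Choose $S$ disjoint groups of $n_0=\lfloor N/(2S)\rfloor$ neurons outside $E$. On the subsets of one group, $\Phi$ takes at most $2^{LB^{D-1}}$ values, and

$$LB^{D-1}\le\frac LB\cdot\frac NS<n_0.$$

So two different subsets have the same value. Removing their intersection, we obtain disjoint sets $A_j^+$ and $A_j^-$ in group $j$, with $A_j^+$ nonempty and $\Phi\mathbf 1_{A_j^+}=\Phi\mathbf 1_{A_j^-}$.

Pad the circuit to exactly $S$ gates. Let every neuron in $A_j^+$ compute gate $j$, and every neuron in $A_j^-$ compute its negation. These neurons read an earlier gate $j'$ from one member of $A_{j'}^+$. Set all other neurons to state $0$. This is a valid brain.

Put $g^*=\sum_j\mathbf 1_{A_j^+}$. For every $x$, the state $g(x)$ agrees with $g^*$ on $E$, and $\Phi g(x)=\Phi g^*$. Since $3^D\le B^D\le N$,

$$\mathrm{Hel}^2(Q_{g(x)},Q_{g^*})\le N^2(3B^4/N)^D\le N^{7-D}\le N^{8-\theta_S}.$$

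Lemma 1 gives the claim. Finally, $S\le k\le B$ implies $\theta_S\ge\theta_--1$. ∎

**Theorem 4 (Scaling law).** For an absolute constant $C$, we have $N^{\theta_--11}\le n_B^*\le N^{\theta_++C}$.

*Proof.* The upper bound is Theorem 1.

For the lower bound, fix any device and any learner that uses at most $N^{\theta_--11}$ trials. Let $d=\lfloor k/4\rfloor$, and let $\mathcal D$ be uniform. Choose one of the $2^d$ parity functions uniformly at random. It has a circuit with at most $k$ gates, which we implement using Theorem 3 with $S=k$. Up to total variation $1/N$, the learner's output $F$ is independent of the parity.

If $F$ is $1/8$-faithful, the signed parity is within mean squared error $1/2$ of the span of $1$ and the coordinates of $F$. Its projection onto that span thus has squared norm at least $1/2$. The signed parities are orthonormal, so for a fixed $F$ this holds for at most $2(N^4+1)$ of them. The success probability is at most

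$$2(N^4+1)2^{-d}+1/N<1/2.\qquad∎$$

A device with fewer than $L^6$ channels can be padded with zero rows. The number of trials is therefore superpolynomial for every $k=N^{o(1)}$.

### A.7 Brains Chosen Independently of the Device

**Assumption PRG($a$).** Here $a\ge1$ is a constant. For every large $\lambda$ there is a map $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, with both $\kappa$ and the circuit size of $G$ at most $\lambda^{a+o(1)}$, such that no circuit of size $2^\lambda$ distinguishes its output from uniform with advantage above $2^{-\lambda}$.

One-way functions secure against circuits of subexponential size imply this assumption for some finite $a$ [23]. The test "the string equals $G(0)$" shows that $\kappa\ge\lambda-1$.

We also use the Goldreich–Levin theorem [24]. Suppose an oracle agrees with $v\mapsto\langle v,K\rangle\bmod2$ on at least a $1/2+\eta$ fraction of $\{0,1\}^\kappa$. Then an algorithm running in time $\mathrm{poly}(\kappa/\eta)$ outputs $K$ with probability at least $1/\mathrm{poly}(\kappa/\eta)$.

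In this subsection, a learner is a randomized oracle circuit that may depend on $H$. It adaptively requests labels and trials, and reads finitely many bits of each recording. It then receives a uniform stimulus $x^*$ and predicts its label without further queries.

**Theorem 5 (One random brain for all devices).** Assume PRG($a$), and fix $0<\beta<1/a$. There are $\gamma>0$ and, for all large $N$, a distribution over brains with a designated output neuron, with the following property. For every device, every learner of size $T\le2^{N^\gamma}$ predicts the output with probability less than $1/2+4/N$ in each of these settings.

1. Trials follow (1), and $n_B\le N^{\beta^2\theta_--9}$.
2. We have $k\le N^\beta$, the number of trials is unrestricted, and each trial returns $H(\mathbf 1+g(x)+\eta')+\eta$. Here $\eta'$ is any independent latent noise, possibly zero, with a fixed law.

*Proof.* Choose $\gamma>0$ with $\gamma+a(\beta+3\gamma)<1$. Set

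$$d=2\lceil N^\gamma\rceil,\qquad\Gamma=\lceil2dN^\beta\rceil,\qquad\lambda=\lceil N^{\beta+3\gamma}\rceil.$$

Then $d\,\Gamma=o(\lambda)$.

**The brain.** We use the key tree of [12]. Draw $K_\emptyset$ and $v$ uniformly from $\{0,1\}^\kappa$. For each binary string $w$, define $(K_{w0},K_{w1})=G(K_w)$. The label of $x\in\{0,1\}^d$ is $\langle v,K_x\rangle\bmod2$.

The brain has $d+1$ modules, on fixed disjoint sets of neurons. Module $j\le d$ applies $G$ to $K_{x_1\dots x_{j-1}}$ and selects one half using $x_j$. Module 1 also stores $K_\emptyset$. The last module stores $v$ and computes the label. This takes $O(d\lambda^{a+o(1)})\le N$ neurons, and the rest have state $0$.

**Reduction to a linear summary.** We claim that in both settings there is a linear map $\Psi$, independent of the brain, with two properties:

- It takes at most $2^\Gamma$ values on $\{0,1\}^N$.
- If each trial is answered using a fixed representative state with the same value of $\Psi$, the transcript changes by at most $1/N$ in total variation.

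In setting 1, put $D=\lfloor\beta\theta_-\rfloor$. If $D=0$, there are no trials and we take $\Psi=0$. Otherwise apply Theorem 2 with $M=\lceil N^\beta\rceil$, and let $\Psi g=(g_E,\Phi g)$. Since $B^D\le N^\beta$, this map takes at most $2^M(N+1)^{N^\beta}\le2^\Gamma$ values. States with the same value satisfy

$$\mathrm{Hel}^2\le N^{2+4\beta-\beta D}\le N^{7-\beta^2\theta_-}.$$

Lemma 1 gives the second property.

In setting 2, let $\Psi$ be $H$ rounded to multiples of $2^{-d}$. It takes at most $(2N2^d+1)^k\le2^\Gamma$ values. By (7) and convexity, states with the same value satisfy $\mathrm{Hel}^2\le kN^24^{-d}/\sigma^2\le1/(TN^2)$. Lemma 1 applies because $n_B\le T$. This proves the claim.

**Simulating the learner.** Given $x^*$, let $W$ consist of the $d$ keys at the siblings of the nodes on the path to $x^*$.

For each $j\le d$ and each bit $c$, take the state of module $j$ on the input $(K_{x_1^*\dots x_{j-1}^*},c)$, pad it with zeros, and apply $\Psi$. Let $V$ list these $2d$ values. There are at most $2^{2d\Gamma}$ possible lists, and neither $V$ nor $W$ depends on $v$.

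The tuple $(x^*,W,V,v)$ efficiently determines the label and $\Psi g(x)$ for every $x\ne x^*$. Indeed, suppose $x$ first differs from $x^*$ at position $j$. The contributions of modules $1,\dots,j$ to $\Psi g(x)$ appear in $V$. The states of all later modules can be computed from $v$ and the $j$th key in $W$. By linearity, these contributions add.

Suppose now that a learner succeeds with probability at least $1/2+4/N$. Answer its trials using representatives, and abort if it queries $x^*$. The abort probability is at most $T2^{-d}\le1/N$.

Sample in advance one recording for each trial index and each value of $\Psi$. By averaging, fix this table and the learner's random bits. We obtain a circuit of size $\mathrm{poly}(T,2^\Gamma,N)=2^{o(\lambda)}$ that predicts $\langle v,K_{x^*}\rangle\bmod2$ from $(x^*,W,V,v)$ with probability at least $1/2+2/N$.

For at least a $1/N$ fraction of the pairs $(K_\emptyset,x^*)$, this circuit is correct on at least a $1/2+1/N$ fraction of the vectors $v$. Guess $V$ at random and run the Goldreich–Levin algorithm. This recovers $K_{x^*}$ from $(x^*,W)$, using size $2^{o(\lambda)}$, with probability at least

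$$2^{-2d\Gamma}N^{-O(1)}=2^{-o(\lambda)}. \tag{14}$$

**Contradiction.** Replace the $d$ outputs of $G$ along the path to $x^*$ by uniform strings, one at a time, starting at the root. By PRG($a$), each replacement changes the recovery probability by at most $2^{-\lambda}$. After the last replacement, $K_{x^*}$ is uniform and independent of $(x^*,W)$. The recovery probability is therefore at most

$$d\,2^{-\lambda}+2^{-\kappa}\le(d+2)2^{-\lambda},$$

which contradicts (14). ∎

Theorem 5 gives the first three rows of the table in Section 4. For the last row, the label is the state of a neuron, so the minimum in (4) is zero. Apply Theorem 1 with $\varepsilon=0.001$ and threshold the prediction at $1/2$. If PRG(1) holds, $\beta$ can be taken arbitrarily close to $1$. The leading exponent in (2) is then also optimal for efficient learning of brains chosen independently of the device.
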